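# Lossless quantum uploading of noisy experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fault-tolerant quantum computer receives experimental data on bare qubits, so every copy suffers a layer of noise before it is protected. This layer can make learning exponentially harder, and it has been regarded as unavoidable. Here we show that it can be removed when the experiment is itself an open system. We consider any two-body Hamiltonian with bounded total coupling per qubit, together with full-rank single-qubit noise. We prove that a constant time of this evolution is *exactly* a layer of input noise, followed by one Trotter step and one round of single-qubit measurement and feedback, at every system size. A processor can therefore count its own input noise as part of Nature's and complete the evolution itself. Below a constant threshold, uploading costs only a short delay, whose optimal value we determine, and stationary states are uploaded without loss. Noisy learners then match ideal learners copy for copy on every task, and $\mathsf{NBQP}^O=\mathsf{BQP}^O$ for stationary experiments even when their dynamics is initially unknown. The same identity simulates $n$ noisy spins for time $T$ with zero error and $O(nT)$ expected gates. For bounded-degree interactions, it does so on noisy hardware without error correction.

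## I. Introduction

A quantum computer that stores the outputs of an experiment can learn from exponentially fewer copies than a conventional apparatus [1, 2]. Cotler, Gong, and Kannan showed that noise in the coupling to the experiment can destroy this advantage, even if the computer is fault-tolerant [3]. Kannan, Putterman, and Cotler then showed how to limit the damage by *quantum uploading* [4]. Each incoming qubit is grown into a surface code, and the whole interface acts as one layer of weak noise.

That layer still corrupts a constant fraction of the qubits. However good the hardware is, a large uploaded state can be almost perfectly distinguishable from the original. What is missing is a threshold theorem for experiments: a constant noise level below which a real learner does everything an ideal one does. No such theorem holds for arbitrary states [3]. Refs. [3, 4] both ask whether the robustness that physical systems acquire from their own dynamics can be combined with engineered fault tolerance.

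In this work, we prove such a threshold theorem for open many-body systems. Had the sample stayed in the laboratory a moment longer, it would have suffered noise anyway. The processor can credit the uploading noise against that amount and supply the rest of the evolution itself. It then holds the state that the sample would have reached a moment later. For a stationary sample, this is the original state.

The difficulty is that uploading noise arrives all at once, while Nature's noise is interleaved with interactions that may be far stronger. A product formula reconciles the two only up to a constant error per qubit, which is as harmful as the noise we set out to remove. We show that a small reserve of noise absorbs this error exactly. Our method turns a signed cluster expansion into a physical random circuit, using a distribution introduced by Shearer in his work on the Lovász local lemma [5].

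## II. Noise Absorption

### A. Open dynamics as a noisy circuit

We study $n$ qubits evolving under

$$
\mathcal L=-i\sum_{e=\{i,j\}}[h_e,\cdot\,]+\sum_i\mathcal L_i . \tag{1}
$$

The couplings at each qubit have total strength at most $J$. Each single-qubit Lindbladian $\mathcal L_i$ has strength $O(J)$ and contains depolarizing noise at a rate $\gamma>0$, which may be much smaller than $J$. Relaxation at nonzero temperature together with dephasing is one example of such noise.

All terms may depend on time. No geometry is assumed, so interactions decaying as $r^{-\alpha}$ in $D<\alpha$ dimensions are included. We write $\Phi_\tau$ for the evolution over a time $\tau$. In the informal statements, $c$ stands for a small absolute constant.

**Theorem 1 (Noise absorption, informal).** *Let $\tau\le c\gamma^3/J^4$, and let $\mathcal N$ be any single-qubit channel within distance $c\gamma\tau$ of the identity. For every $n$,*

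$$
\Phi_\tau=\mathcal F\circ\mathcal U\circ\mathcal N^{\otimes n}. \tag{2}
$$

*Here $\mathcal U$ applies one two-qubit gate per coupling. The channel $\mathcal F$ is an efficiently samplable round of single-qubit measurements, followed by single-qubit operations conditioned on parities of the outcomes.*

The time scale comes from a comparison of amplitudes. A Trotter error that links $m\ge2$ couplings has amplitude about $(Jτ)^m$ and acts on at most $m+1$ qubits. Independent noise produces the same Pauli error with amplitude about $(\gamma\tau)^{(m+1)/2}$, which is larger when $\tau\ll\gamma^3/J^4$. Each such error can then be corrected by weak measurements whose back-action is hidden in the noise. The proof shows that extensively many overlapping corrections can be made at once, without postselection or sampling overhead.

### B. Exact simulation without error correction

Iterating Eq. (2) simulates open dynamics with a step size that depends on neither the system size nor the precision.

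**Theorem 2 (Exact simulation, informal).** *For $T\ge1/J$, the channel $\Phi_T$ is exactly the average of a random adaptive circuit with $O\big((J/\gamma)^5\,nJT\big)$ expected gates.*

*If the interaction graph has degree $d$, then hardware with known depolarizing noise $p\le c(\gamma/J)^4/d$ also implements $\Phi_T$ exactly. It uses $O(n)$ qubits and depth $O\big(d(J/\gamma)^3JT\big)$, with no encoding at any stage.*

The gate count is linear in $n$ even when all $\binom n2$ couplings are present. By comparison, the lattice algorithm of Ref. [6] uses $nT\,\mathrm{polylog}(nT/\epsilon)$ gates to reach error $\epsilon$ for closed systems. Product formulas for open or long-range systems have larger overheads [7, 8].

## III. Consequences for Noisy Experiments

### A. Lossless uploading

Now let $\mathcal N$ be the noise of the uploading gadget, and run $\mathcal F\circ\mathcal U$ on the encoded qubits.

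**Theorem 3 (Lossless uploading, informal).** *Suppose uploading causes depolarizing noise $\lambda\le c(\gamma/J)^4$. From one uploaded copy of any state $\rho$, the processor efficiently prepares one encoded copy of $\Phi_\tau(\rho)$, where*

$$
\tau=\frac{\lambda}{\gamma}\Big(1+O\big((\lambda J^4/\gamma^4)^{1/3}\big)\Big).
$$

*No delay below $\lambda/\gamma$ works for all generators. In particular, every stationary state is recovered.*

Any ideal protocol on a stationary state therefore runs on noisy hardware with the same number of copies. This covers purity tests, higher moments, principal component analysis, and shadow tomography.

We assume no gap, mixing time, detailed balance, or uniqueness of the stationary state. One recovery channel works for all long-lived states of $\mathcal L$ and preserves their entanglement with other systems. Sufficiently old samples qualify automatically. If the age of a sample is uniform in $[0,T]$, its state is recovered to error $2\tau/T$, whatever the initial condition.

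### B. Noisy and ideal quantum learning

The learner need not know $\mathcal L$ in advance. Call an oracle $O$ a *stationary experiment* if it supplies a long-lived state of an unknown generator of the form (1) and lets the learner apply that dynamics to probe states. Recall that $\mathsf{NBQP}_p^O$ describes fault-tolerant computers with physical noise $p$ whose oracle calls act on bare qubits [3, 4].

**Theorem 4 (Threshold theorem for stationary experiments, informal).** *For $p\le c(\gamma/J)^4$ and every stationary experiment $O$,*

$$
\mathsf{NBQP}_p^{\,O}=\mathsf{BQP}^{O}.
$$

The reduction of Ref. [4] leaves a noisy oracle on the right-hand side. Here the oracle is the ideal one, so the separation of Ref. [3] cannot occur for these experiments.

### C. Optimality of immediate uploading

Ref. [4] shows that immediate uploading outperforms direct processing for shallow shadows and cubic observables. Theorem 1 gives a comparison valid for every task, because the Hamiltonian in Eq. (1) may be the learner's own control.

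**Corollary 1 (informal).** *Suppose a learner processes each fresh copy for a time $\tau\le c\gamma^3/J^4$, using two-body controls of strength $J$ on qubits with noise rate $\gamma$, and is then given a perfect quantum computer. Immediate uploading with noise at most $\gamma\tau/2$ reproduces this learner's output with the same number of copies.*

Unlike the separations of Ref. [4], this statement requires uploading to be quieter than the processing it replaces.

## IV. Discussion

For an open system in a stationary state, the noisy interface is no obstruction to learning once it is below a constant threshold. Outside stationarity, its whole cost is a delay. The ideal theory of quantum learning therefore applies directly to these experiments.

The results have limitations. The dynamics must be Markovian on the qubits that are uploaded. The interface noise must be independent across qubits and calibrated to inverse-polynomial precision. The threshold $c(\gamma/J)^4$ is small, and we have optimized neither the constant nor the exponent.

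Lossless uploading also holds with arbitrary many-body interactions and dissipators, provided each term carries full-rank noise on its own support (Theorem S5). We leave open whether single-qubit noise suffices for such terms, and whether exact Gibbs states of general Hamiltonians can be uploaded without loss.

---

# Supplemental Material

## S1. Related Work

**Fault tolerance with physical inputs.** Refs. [4, 9, 10] encode bare qubits with a bounded probability of error per qubit. We use the guarantee of Ref. [4] as a black box and remove the error that remains. Specially structured sources can retain a learning advantage under noise [3, 11], and Ref. [12] studies the distillation of noisy oracles. Our results recover the experimental state itself, so they do not depend on the task.

**Reversing noise on many-body states.** Zhang and Gopalakrishnan reverse weak decoherence on classical and commuting-Pauli Gibbs states [13]. Chen and Rouzé recover general Gibbs states from noise on a small region [14]. Both use the Markov structure of equilibrium states. We treat noise on all qubits, for noncommuting dynamics that may be far from equilibrium, through an identity between channels. Long-lived states of local open dynamics need not be determined by the generator, since they can store quantum information [15].

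**Simulation of open systems.** Refs. [6–8] give general simulation bounds whose cost grows with the precision. Angrisani, Puig, Teng, and Holmes show that dissipation can reduce the cost of approximating observables [16]. Refs. [17, 18] use hardware noise as part of the simulated bath, within a Trotter approximation. Discretization error can be removed from expectation values by signed or reweighted sampling [19, 20], which does not produce the evolved state. Trivedi and Cirac map continuous dynamics to percolation when the noise dominates the interactions [21]. Our decomposition is exact and holds for every ratio $\gamma/J>0$.

**Borrowed techniques.** Generating an interaction by weak measurement and feedback, at the price of noise, is the mechanism of Kafri, Taylor, and Milburn [22]. The distribution in Lemma S4 is Shearer's [5, 23], and we sample it with a Bernoulli factory [24]. Converting a convergent expansion into a convex mixture is close in spirit to the proof that high-temperature Gibbs states are separable [25]. Random sparsification of couplings follows Ref. [26]. Writing a local generator as a rarely applied channel, as in Theorem S5, appears in Ref. [21].

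## S2. Preliminaries

### A. Generators and feedback

Let $\mathcal D_\lambda(\rho)=(1-\lambda)\rho+\lambda\,\mathrm{tr}(\rho)I/2$. Thus $\mathcal D_1$ is the completely depolarizing channel.

**Definition S1 (Noisy two-body generator).** For $0<\gamma\le J$, a *$(J,\gamma)$-generator* is a piecewise continuous Lindbladian of the form (1) such that, at all times $s$,

$$
\|h_e(s)\|\le J_e,\qquad \sum_{e\ni i}J_e\le J,\qquad \mathcal L_i(s)=\gamma(\mathcal D_1-\mathrm{id})+\mathcal L_i'(s).
$$

Here $\mathcal L_i'(s)$ is a single-qubit Lindbladian, possibly including a field, with $\|\mathcal L_i'(s)\|_\diamond\le J$. The generator is *explicit* if it is piecewise constant and specified by $\mathrm{poly}(n)$ bits. We write $U_e$ for the two-qubit unitary generated by $h_e$ alone during $[0,\tau]$.

**Definition S2 (Feedback round).** A *feedback gadget* on a set $V$ has one distinguished qubit. Every other qubit of $V$ undergoes a single-qubit instrument with outcomes $\pm1$. The distinguished qubit then undergoes a single-qubit channel that depends on the product of the outcomes. A *feedback round* is a probabilistic mixture of tensor products of feedback gadgets and single-qubit channels.

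Our circuits consist of one- and two-qubit unitaries, measurements, and resets, with noiseless classical control. Hardware has *noise $p$* if $\mathcal D_p$ acts on every qubit before the first layer and after each layer. As is usual, depth does not count classical processing.

### B. A weighted norm

Expand a superoperator in Pauli strings as $X(\rho)=\sum_{P,Q}\chi_{PQ}P\rho Q$. The map preserves Hermiticity exactly when the matrix $\chi(X)$ is Hermitian. It is completely positive exactly when $\chi(X)\succeq0$. We call $X$ *trace-annihilating* if $\mathrm{tr}X(\rho)=0$ for all $\rho$.

For $K\ge1$, define

$$
\|X\|_{[K]}=\sum_{P,Q}|\chi_{PQ}|\,K^{|P|+|Q|},
$$

where $|P|$ is the weight of $P$. The norm $\|\cdot\|_{[1]}$ is submultiplicative. On at most two qubits, it agrees with the diamond norm up to absolute constants.

### C. Fault-tolerant uploading

We use the following result.

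**Uploading theorem** (Ref. [4], "Fault-tolerant simulation with arbitrary physical inputs"). *There are constants $p_*,c_{\rm in}>0$ with the following property under independent, identically distributed circuit noise of rate $p<p_*$. Every Clifford+$T$ circuit $C$ with $l$ physical input qubits has a noisy implementation whose decoded output is within trace distance $\epsilon$ of $C(\mathcal N^{\otimes l}(\rho))$, for every input $\rho$. Here $\mathcal N=(1-q)\,\mathrm{id}+q\mathcal E$ for a single-qubit channel $\mathcal E$ and some $q\le c_{\rm in}p$. The overhead is polylogarithmic in the circuit size and $1/\epsilon$.*

The uploading gadget is a Clifford circuit with an efficient decoder. For depolarizing hardware noise, $\mathcal N$ is thus a Pauli channel that classical simulation estimates to any inverse-polynomial precision.

## S3. Noise Absorption

The formal version of Theorem 1 also allows imperfect gates and noise between the gates.

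**Theorem S1 (Noise absorption).** *There is an absolute constant $c>0$ such that the following holds. Let $\mathcal L$ be a $(J,\gamma)$-generator on $[0,\tau]$, and let $\lambda\ge0$ and $\mu>0$ satisfy*

$$
\lambda+\mu\le\gamma\tau,\qquad (J\tau)^4\le c\mu^3. \tag{S1}
$$

*Let $\mathcal G$ be a composition, in any order, of the following channels.*

1. *For each pair $e$ with $J_e>0$, one two-qubit channel $\mathcal G_e$. The errors $y_e=\|\mathcal G_e-U_e(\cdot)U_e^\dagger\|_\diamond$ satisfy $\sum_{e\ni i}y_e\le c\mu^2$ for every $i$.*
2. *For each qubit $i$, single-qubit channels $\mathcal N_{i,1},\mathcal N_{i,2},\dots$ with $\|\mathcal N_{i,1}-\mathcal D_\lambda\|_\diamond+\sum_{a\ge2}\|\mathcal N_{i,a}-\mathrm{id}\|_\diamond\le c\mu$.*

*Then $\Phi_\tau=\mathcal F\circ\mathcal G$ for a feedback round $\mathcal F$. Every single-qubit completely positive map occurring in $\mathcal F$ has $\chi\succeq(\mu/32)\mathbb 1$.*

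*For explicit data, the round can be sampled with an expected $\mathrm{poly}(n)$ real-arithmetic operations, including matrix exponentials. It can be implemented to diamond error $\epsilon$ in time $\mathrm{poly}(n/\epsilon)$.*

The parameter $\mu$ is the reserve of noise that pays for the corrections. Throughout this section we rescale time so that $J=1$, and we set $K=\mu^{-1/2}$. The constants $C$, and those hidden in $O(\cdot)$, do not depend on $c$, which is chosen last. Since $\mu\le\tau$, Eq. (S1) gives

$$
\tau\le c,\qquad \tau^2\le\sqrt c\,\mu,\qquad \tau K^{3/2}\le c^{1/4}. \tag{S2}
$$

Every factor of $\mathcal G$ is invertible as a linear map. For a set $W$ of qubits, define

$$
\Lambda_W=\Phi_{\tau,W}\circ\mathcal G_W^{-1},
$$

where the subscript means that only terms and gates supported inside $W$ are kept. Each $\Lambda_W$ preserves Hermiticity and trace. We write $\Lambda_i$ for $\Lambda_{\{i\}}$. Our goal is to show that $\Lambda_{[n]}$ is a feedback round.

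### A. The single-qubit reserve

**Lemma S1.** *Each $\Lambda_i$ is a channel. If $B$ is a Hermiticity-preserving single-qubit map with $\|B\|_{[K]}\le1$, then $\chi(\Lambda_i+B/16)\succeq(\mu/16)\mathbb 1$.*

*Proof.* Let $\Phi'(t,s)$ be the evolution under $\mathcal L_i'$ from $s$ to $t$, and put $\Phi'=\Phi'(\tau,0)$. Duhamel's formula, together with $\mathcal D_1\circ\Phi_{s,i}=\mathcal D_1$, gives

$$
\Phi_{\tau,i}=e^{-\gamma\tau}\Phi'+\int_0^\tau\gamma e^{-\gamma(\tau-s)}\Phi'(\tau,s)\circ\mathcal D_1\,ds=e^{-\gamma\tau}\Phi'+\gamma\tau\,\mathcal D_1+O(\tau^2).
$$

We also have $(1-\lambda)\mathcal G_{\{i\}}^{-1}=\mathrm{id}-\lambda\mathcal D_1+O(c\mu)$ and $\Phi_{\tau,i}\circ\mathcal D_1=\mathcal D_1+O(\tau)$. Hence

$$
(1-\lambda)\Lambda_i=e^{-\gamma\tau}\Phi'+(\gamma\tau-\lambda)\mathcal D_1+O(\tau^2+c\mu).
$$

Index the Paulis by $0,\dots,3$, with $0$ the identity. The matrix $\chi'=\chi(\Phi')$ is positive semidefinite, has trace one, and equals $e_0e_0^\dagger+O(\tau)$. By Cauchy–Schwarz,

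$$
v^\dagger\chi'v\ge|e_0^\dagger\chi'v|^2\ge\tfrac12|v_0|^2-O(\tau^2)\|v\|^2 .
$$

Now use $\chi(\mathcal D_1)=\mathbb 1/4$, the bound $\gamma\tau-\lambda\ge\mu$, and Eq. (S2). For small $c$ they give

$$
\chi(\Lambda_i)\succeq M/8,\qquad M=\mathrm{diag}(1,\mu,\mu,\mu).
$$

Finally, the absolute values of the entries of $M^{-1/2}\chi(B)M^{-1/2}$ sum to $\|B\|_{[K]}\le1$. So $\chi(B)\succeq-M$, and the claim follows. ∎

### B. Cluster expansion

**Lemma S2.** *There are Hermiticity-preserving, trace-annihilating maps $\Delta_V$, one on each set $V$ with $|V|\ge2$, such that*

$$
\Lambda_W=\sum_{\Gamma}\ \bigotimes_{V\in\Gamma}\Delta_V\otimes\bigotimes_{i\in W\setminus\cup\Gamma}\Lambda_i . \tag{S3}
$$

*Here $\Gamma$ ranges over families of disjoint subsets of $W$ of size at least two. Moreover,*

$$
\|\Delta_V\|_{[K]}\le2^{|V|}\sum_{\mathsf T}\prod_{e\in\mathsf T}b_e,\qquad \sum_{e\ni i}b_e\le Cc^{1/4}, \tag{S4}
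$$

*where $\mathsf T$ ranges over spanning trees of $V$ and $b_e=C(\tau K^{3/2}J_e+K^4y_e)$.*

*Proof.* View a superoperator as an operator on $2n$ *half-sites*. The half-site $i^L$ carries left multiplication on qubit $i$, and $i^R$ carries right multiplication.

*Labels.* The inverse of $\mathcal G_e$ is a product of three factors: left multiplication by $U_e^\dagger$, right multiplication by $U_e$, and a map $\mathrm{id}+Y_e$ with $\|Y_e\|_{[1]}=O(y_e)$. Write every factor of $\mathcal G^{-1}$ as the identity plus a remainder. Label these remainders and the terms of $\mathcal L$ as follows.

| Label | Terms | Half-sites | Total norm $w_f$ |
|---|---|---|---|
| $e^L$ | left multiplication by $-ih_e(s)$ or $U_e^\dagger-I$ | $i^L,j^L$ | $O(\tau J_e)$ |
| $e^R$ | right multiplication by $ih_e(s)$ or $U_e-I$ | $i^R,j^R$ | $O(\tau J_e)$ |
| $i$ | $\mathcal L_i(s)$ and all $\mathcal N_{i,a}^{-1}-\mathrm{id}$ | $i^L,i^R$ | $O(\tau)$ |
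| $e^Y$ | $Y_e$ | $i^L,j^L,i^R,j^R$ | $O(y_e)$ |

Here $e=\{i,j\}$. The total norm $w_f$ is the sum of the $[1]$-norms of the terms labelled $f$, with generator terms integrated over time.

Expand $\Phi_\tau$ in its Dyson series and multiply out $\Phi_\tau\circ\mathcal G^{-1}$. For a set $S$ of labels, let $X_S$ be the sum of the terms in which exactly the labels of $S$ occur. Replacing each factor by its norm gives

$$
\|X_S\|_{[1]}\le\prod_{f\in S}(e^{w_f}-1). \tag{S5}
$$

*Factorization.* Let $\Lambda(S)=\sum_{S'\subseteq S}X_{S'}$. This is the map obtained by setting all terms with labels outside $S$ to zero. If $S_1$ and $S_2$ occupy disjoint half-sites, then $\Lambda(S_1\cup S_2)=\Lambda(S_1)\Lambda(S_2)$. Möbius inversion gives $X_{S_1\cup S_2}=X_{S_1}X_{S_2}$.

Say that $S$ *spans* $V$ if it involves exactly the qubits of $V$ and its pair labels connect $V$. For $|V|\ge2$, let $\Delta_V$ be the sum of $X_S$ over all $S$ that span $V$. Since $\Lambda_i=\mathrm{id}+X_{\{i\}}$, grouping the labels by connected sets of qubits gives Eq. (S3).

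Equation (S3) expresses $\Delta_W$ as $\Lambda_W-\bigotimes_{i\in W}\Lambda_i$ minus products that contain a smaller $\Delta_V$. By induction on $|W|$, the map $\Delta_W$ preserves Hermiticity and annihilates the trace.

*Cancellation.* If only $e^L$ is kept, the evolution is left multiplication by $U_e$ and the inverse gate undoes it. Thus $X_{\{e^L\}}=0$, and likewise $X_{\{e^R\}}=0$.

Suppose $S$ spans a set $V$ with $|V|\ge2$, and $X_S\ne0$. Split $S$ into components that are connected through shared half-sites. By the cancellation above, no component is a single $e^L$ or $e^R$. No component is a single label $i$ either, because some pair label of $S$ contains a half-site of qubit $i$.

A component with $a$ labels on two half-sites and $a'$ labels on four therefore has $a\ge2$ or $a'\ge1$. The number of half-sites it occupies is at most

$$
1+a+3a'\le\tfrac32a+4a' .
$$

Put $u_f=K^4(e^{w_f}-1)$ for the labels $e^Y$, and $u_f=K^{3/2}(e^{w_f}-1)$ for the others. In the Pauli expansion of $X_S$, the weight $|P|+|Q|$ is at most the number of occupied half-sites. Equation (S5) then gives

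$$
\|X_S\|_{[K]}\le\prod_{f\in S}u_f .
$$

*Summation.* We have $u_{e^L}+u_{e^R}+u_{e^Y}\le b_e$. By Eq. (S2) and the hypothesis on $y_e$, both $u_i$ and $\sum_{e\ni i}b_e$ are $O(c^{1/4})$.

Every $S$ spanning $V$ contains one pair label for each edge of some spanning tree $\mathsf T$. Summing over the choice of these labels gives at most $\prod_{e\in\mathsf T}b_e$. Summing freely over all other labels inside $V$ costs a factor of at most $\prod_f(1+u_f)\le2^{|V|}$. This proves Eq. (S4). ∎

### C. One cluster

Next we implement a single correction by measurement and feedback.

**Lemma S3.** *Let $\Delta$ be a Hermiticity-preserving, trace-annihilating map on $V$ with $\|\Delta\|_{[K]}\le80^{-|V|}$. Then $\bigotimes_{i\in V}\Lambda_i+\Delta$ is a feedback round whose single-qubit maps all have $\chi\succeq(\mu/32)\mathbb 1$.*

*Proof.* For single-qubit Paulis, define

$$
E_{PQ}(\rho)=K^{-|P|-|Q|}P\rho Q,\qquad B_R(\rho)=\tfrac12K^{-|R|}(R\rho+\rho R).
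$$

Both have $[K]$-norm one. Write $QP=\omega R$ with $\omega$ a phase, and put $z=\omega K^{|R|-|P|-|Q|}$. Then $|z|\le1$, and $E_{PQ}-zB_R$ is trace-annihilating with norm at most two.

The antilinear involution $X^\sharp(\rho)=X(\rho^\dagger)^\dagger$ preserves both the norm and trace annihilation. Taking real and imaginary parts with respect to it gives

$$
E_{PQ}=zB_R+2A+2iA',
$$

where $A$ and $A'$ preserve Hermiticity, annihilate the trace, and have norm at most one.

Substitute this on every qubit in the Pauli expansion of $\Delta$. The terms made only of maps $B_R$ add up to a trace-annihilating map, since $\Delta$ and all other terms are trace-annihilating. The functionals $\mathrm{tr}\circ\bigotimes_iB_{R_i}$ are linearly independent, so these terms cancel. Since $\Delta=\Delta^\sharp$, the remaining coefficients may be replaced by their real parts. We obtain

$$
\Delta=\sum_\alpha a_\alpha\bigotimes_{i\in V}B_{\alpha,i},\qquad a_\alpha\in\mathbb R,\qquad\sum_\alpha|a_\alpha|\le5^{|V|}\|\Delta\|_{[K]}\le16^{-|V|}.
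$$

Each $B_{\alpha,i}$ preserves Hermiticity and has norm at most one. For each $\alpha$, some factor $B_{\alpha,r}$ is trace-annihilating.

Fix $\alpha$ and take $r$ as the distinguished qubit. Measure each $i\ne r$ with the instrument

$$
\tfrac12\big(\Lambda_i+s_iB_{\alpha,i}/16\big),\qquad s_i=\pm1 .
$$

Then apply $\Lambda_r+sB_{\alpha,r}/16$ to qubit $r$, where $s=\mathrm{sgn}(a_\alpha)\prod_{i\ne r}s_i$. These maps satisfy the claimed bound on $\chi$ by Lemma S1. The two branches of each instrument sum to the channel $\Lambda_i$. The last map preserves the trace because $B_{\alpha,r}$ annihilates it.

Summed over outcomes, this gadget equals

$$
\bigotimes_i\Lambda_i+\mathrm{sgn}(a_\alpha)\,16^{-|V|}\bigotimes_iB_{\alpha,i}.
$$

Run it with probability $16^{|V|}|a_\alpha|$. With the remaining probability, apply $\bigotimes_i\Lambda_i$. ∎

### D. All clusters at once

The gadgets must act on disjoint sets. To reproduce Eq. (S3), however, disjoint sets must be selected as if independently. Shearer's measure has both properties.

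**Lemma S4.** *Let $x_e\ge0$ satisfy $x:=\max_i\sum_{e\ni i}x_e\le10^{-3}$. For $|V|\ge2$, put $q_V=\sum_{\mathsf T}\prod_{e\in\mathsf T}x_e$, summed over spanning trees of $V$. There is a random family $\Gamma$ of disjoint sets such that*

$$
\Pr[\Gamma\supseteq\Gamma_0]=\prod_{V\in\Gamma_0}q_V \tag{S6}
$$

*for every disjoint family $\Gamma_0$. It can be sampled exactly with an expected $\mathrm{poly}(n)$ arithmetic operations.*

*Proof.* There are at most $4^m$ rooted plane trees with $m$ edges. Choosing the vertices outward from the root gives

$$
\sum_{V\ni i,\ |V|=m+1}q_V\le(4x)^m,\qquad\text{and hence}\qquad\sum_{V\ni i}|V|\,2^{|V|}q_V\le\tfrac12 . \tag{S7}
$$

*Existence.* Let $Z(W)$ be the sum of $\prod_{V\in\Gamma}(-q_V)$ over disjoint families $\Gamma$ inside $W$. For $i\notin W$,

$$
\frac{Z(W\cup\{i\})}{Z(W)}=1-r(W,i),\qquad r(W,i)=\sum_{V:\ i\in V\subseteq W\cup\{i\}}q_V\frac{Z(W\setminus V)}{Z(W)} .
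$$

By induction on $|W|$, this ratio lies in $[\frac12,1]$. Indeed, the induction hypothesis gives $0<Z(W\setminus V)/Z(W)\le2^{|V|-1}$, and Eq. (S7) then gives $0\le r\le\frac12$. So every $Z(W)$ is positive. Define

$$
\Pr[\Gamma]=Z\big([n]\setminus\cup\Gamma\big)\prod_{V\in\Gamma}q_V .
$$

Sum this over $\Gamma\supseteq\Gamma_0$ and expand $Z$. Each set outside $\Gamma_0$ can come from $\Gamma$, with weight $q_V$, or from $Z$, with weight $-q_V$. These contributions cancel, which proves Eq. (S6). The case $\Gamma_0=\emptyset$ gives the normalization.

*Sampling.* Process the qubits in order, and let $W$ be the set of processed qubits not yet covered. At qubit $i$, select a set $V$ with $i\in V\subseteq W\cup\{i\}$ with probability $q_VZ(W\setminus V)/Z(W)$, and remove its qubits from $W$. If no set is selected, add $i$ to $W$. The probabilities of these steps telescope to $\Pr[\Gamma]$.

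A step can be carried out without computing $Z$, by two mutually recursive routines.

- $\mathrm{Trial}(W,i)$ proposes a set $V\ni i$ with probability $2^{|V|}q_V$. It fails if nothing is proposed or if $V\not\subseteq W\cup\{i\}$. Otherwise it deletes the qubits $j\in V\setminus\{i\}$ from $W$ one at a time, and after each deletion calls $\mathrm{Coin}(W',j)$ on the remaining set $W'$. It returns $V$ if all coins show heads, and fails otherwise.
- $\mathrm{Coin}(W,i)$ draws $k\ge0$ with probability $2^{-k-1}$ and calls $\mathrm{Trial}(W,i)$ independently $k$ times. It shows heads if none fails.

We claim that Trial returns each allowed $V$ with probability $2q_VZ(W\setminus V)/Z(W)$, and that Coin shows heads with probability

$$
\sum_{k\ge0}2^{-k-1}\big(2r(W,i)\big)^k=\frac{Z(W)}{2Z(W\cup\{i\})}.
$$

The claim for Trial on $W$ follows by telescoping from the claim for Coin on smaller sets. It implies the claim for Coin on $W$. Both therefore hold by induction.

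One step of the sampler runs one trial and keeps its result with probability $\frac12$. Since $\mathbb E\,k=1$, Eq. (S7) shows that a trial directly spawns at most $\frac12$ further trials on average. So each step uses at most two trials in expectation.

It remains to make the proposals. Open each pair $e$ independently with probability $8x_e$. For a tree $\mathsf T\ni i$ with $m\ge1$ edges, the open cluster of $i$ equals $\mathsf T$ with an explicit product probability. This probability is at least

$$
(1-8x)^{m+1}\prod_{e\in\mathsf T}8x_e\ \ge\ 2^{m+1}\prod_{e\in\mathsf T}x_e .
$$

If the cluster is such a tree, accept it with the probability that reduces its weight to the right-hand side, and propose its vertex set. ∎

### E. Proof of Theorem S1

Set $x_e=160^2b_e$. For small $c$, Lemma S4 applies. Since $2(|V|-1)\ge|V|$, Eq. (S4) gives

$$
q_V\ge80^{|V|}\|\Delta_V\|_{[K]} .
$$

Sample $\Gamma$ from Lemma S4. On each $V\in\Gamma$, use Lemma S3 to implement $\bigotimes_{i\in V}\Lambda_i+\Delta_V/q_V$. On every other qubit, apply $\Lambda_i$. This defines a feedback round $\mathcal F$.

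Expand its average according to the subfamily $\Gamma_0\subseteq\Gamma$ on which the term $\Delta_V/q_V$ is chosen. By Eqs. (S6) and (S3),

$$
\mathcal F=\sum_{\Gamma_0}\Pr[\Gamma\supseteq\Gamma_0]\bigotimes_{V\in\Gamma_0}\frac{\Delta_V}{q_V}\otimes\bigotimes_{i\notin\cup\Gamma_0}\Lambda_i=\Lambda_{[n]}=\Phi_\tau\circ\mathcal G^{-1}.
$$

Sets with $q_V=0$ have $\Delta_V=0$ and are omitted.

For efficiency, rewrite Eq. (S3) as $\Lambda_W=\sum_{V\ni\min W}\Delta_V\otimes\Lambda_{W\setminus V}$, with $V\subseteq W$ and $\Delta_{\{i\}}=\Lambda_i$. This recursion computes $\Delta_V$ and its gadgets in $C^{|V|}\mathrm{poly}(n)$ operations, and the matrix-tree theorem computes $q_V$. Only selected sets need this work. By Eq. (S7), $\sum_Vq_VC^{|V|}=O(n)$ once $c$ is small, so the expected cost is polynomial.

Stopping after $\mathrm{poly}(n)/\epsilon$ operations changes the channel by $O(\epsilon)$, by Markov's inequality. For explicit data, polynomially many bits of precision suffice for all probabilities and gates. ∎

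## S4. Exact Simulation

**Theorem S2.** *Let $\mathcal L$ be a $(J,\gamma)$-generator on $[0,T]$, with $T\ge1/J$.*

*(a) $\Phi_T$ is exactly the average of a random adaptive circuit with $O((J/\gamma)^5nJT)$ expected gates.*

*(b) There is an absolute constant $c'>0$ with the following property. If the interaction graph has degree at most $d\ge1$ and $p\le c'(\gamma/J)^4/d$, then hardware with known noise $p$ implements $\Phi_T$ exactly, with $O(n)$ qubits and depth $O(d(J/\gamma)^3JT)$.*

*Proof.* Set $J=1$. Divide $[0,T]$ into equal steps of length $\tau\in[c\gamma^3/2,\,c\gamma^3]$. On each step we apply Theorem S1 with $\lambda=0$ and $\mu=\gamma\tau$.

(a) Write $U_e=e^{-iA_e}$ with $\|A_e\|\le2\tau J_e$. Put $\nu_e=\min\{1,gJ_e\}$, with $g$ chosen below. Let $\mathcal G_e$ apply $e^{-iA_e/\nu_e}$ with probability $\nu_e$, and do nothing otherwise.

If $\nu_e=1$, then $y_e=0$. Otherwise the first-order terms agree, and

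$$
y_e=O\big(\|A_e\|^2/\nu_e\big)=O(\tau^2J_e/g).
$$

Thus $\sum_{e\ni i}y_e\le c\mu^2$ for a suitable $g=O(\gamma^{-2})$. A step uses at most $gn/2$ of these gates in expectation, and its feedback round uses $O(n)$ gates. There are $O(T/\gamma^3)$ steps.

(b) Arrange the gates $U_e$ in $d+1$ layers by edge colouring. Let $\mathcal G$ consist of these layers and their hardware noise, including the input noise in the first step. Since $2p(d+2)\le c\mu$ for small $c'$, Theorem S1 applies. It remains to implement the feedback round exactly on noisy hardware.

Every single-qubit channel or two-outcome instrument has a circuit of constant depth $d_0$ on a constant number of freshly reset ancillas. Give the round $2d_0$ layers. Measured qubits act in the first half and idle in the second, and all other qubits do the reverse.

Fix one of these two roles. Let $\mathcal K$ be the corresponding convex set of instruments or channels, with the Euclidean norm on $\chi$-matrices. An attempt to run $\mathcal I\in\mathcal K$ actually runs some $f(\mathcal I)\in\mathcal K$, with $\|f(\mathcal I)-\mathcal I\|=O(p)$.

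Let $\mathcal I$ be an operation required by Theorem S1. Choose an orthonormal basis $v_1,\dots,v_m$ for the directions of the affine hull of $\mathcal K$, where $m\le32$. Because $\chi\succeq(\mu/32)\mathbb 1$, the $2m$ points $\mathcal I\pm(\mu/32)v_k$ lie in $\mathcal K$. For any unit direction $v$, one of these points, $\mathcal I'$, satisfies

$$
\langle v,f(\mathcal I')-\mathcal I\rangle\ge\frac{\mu}{32\sqrt m}-O(p)>0 .
$$

No hyperplane separates $\mathcal I$ from the $2m$ images under $f$, so $\mathcal I$ is a convex combination of them. Choosing among these circuits at random implements $\mathcal I$ exactly. Different qubits use separate ancillas and independent choices, so the whole round is exact. ∎

## S5. Lossless Uploading

### A. Known dynamics

**Theorem S3.** *There is an absolute constant $c'>0$ such that the following holds for every $(J,\gamma)$-generator. Suppose that one of these conditions holds:*

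1. *$\mathcal N=\mathcal D_\lambda$ with $0<\lambda\le c'(\gamma/J)^4$.*
2. *$\mathcal N$ is any single-qubit channel with $\|\mathcal N-\mathrm{id}\|_\diamond\le\lambda$, where $0<\lambda\le c'(\gamma/J)^4$.*

*Then there is a channel $\mathcal R$ with*

$$
\mathcal R\circ\mathcal N^{\otimes n}=\Phi_\tau .
$$

*In case 1, $\tau=(\lambda/\gamma)\big(1+O((\lambda J^4/\gamma^4)^{1/3})\big)$. In case 2, $\tau=O(\lambda/\gamma)$. For explicit data, $\mathcal R$ can be implemented to error $\epsilon$ in time $\mathrm{poly}(n/\epsilon)$.*

*If $\mathcal L$ is time-independent, then every state $\sigma$, possibly including a reference system, satisfies*

$$
\|\mathcal R\circ\mathcal N^{\otimes n}(\sigma)-\sigma\|_1\le\tau\,\|\mathcal L(\sigma)\|_1 . \tag{S8}
$$

*Proof.* Take $\mathcal G=\mathcal U\circ\mathcal N^{\otimes n}$, where $\mathcal U$ applies all the gates $U_e$.

In case 1, choose $\mu=(16/c)^{1/3}(J\lambda/\gamma)^{4/3}$ and $\tau=(\lambda+\mu)/\gamma$. For small $c'$ we have $\mu\le\lambda$, so $(J\tau)^4\le16(J\lambda/\gamma)^4=c\mu^3$.

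In case 2, use Theorem S1 with its depolarizing parameter equal to zero and with $\mu=\gamma\tau=\lambda/c$. Then Eq. (S1) holds if $c'\le c^2$.

In both cases $\mathcal R=\mathcal F\circ\mathcal U$ works. Equation (S8) follows from $e^{\tau\mathcal L}(\sigma)-\sigma=\int_0^\tau e^{s\mathcal L}\mathcal L(\sigma)\,ds$ and the contractivity of channels. ∎

Now consider an ideal protocol that uses $m$ copies of $\sigma$. Apply the uploading theorem to the circuit that runs $\mathcal R$ on each copy and then runs the protocol. For $p$ below a constant multiple of $(\gamma/J)^4$, noisy hardware reproduces the output distribution from the same $m$ copies, up to error $m\tau\|\mathcal L(\sigma)\|_1+\epsilon$.

For a sample of random age, $\sigma=T^{-1}\int_0^Te^{s\mathcal L}(\rho_0)\,ds$. Then $\mathcal L(\sigma)=(e^{T\mathcal L}(\rho_0)-\rho_0)/T$, which has trace norm at most $2/T$.

**Remark S1 (The delay is optimal).** Take one qubit with $\mathcal L=\gamma(\mathcal D_1-\mathrm{id})$. Since $\mathcal R$ cannot increase trace distance, $\mathcal R\circ\mathcal D_\lambda=\Phi_\tau$ forces $e^{-\gamma\tau}\le1-\lambda$. Hence $\tau\ge\lambda/\gamma$.

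**Remark S2 (Full-rank noise cannot simply be dropped).** Take one qubit with only dephasing and zero-temperature relaxation. The output $|1\rangle$ has probability zero on input $|0\rangle$ and positive probability on input $|1\rangle$. However, $\mathcal D_\lambda(|0\rangle\langle0|)\succeq\frac\lambda2\mathcal D_\lambda(|1\rangle\langle1|)$. So $\Phi_\tau$ does not factor through $\mathcal D_\lambda$ for any $\lambda>0$.

*Proof of Corollary 1.* We model the direct learner as working in rounds. In each round it receives fresh copies. For a time $\tau$, these copies and all qubits coupled to them evolve under a $(J,\gamma)$-generator chosen from earlier classical data. Between such windows the learner may apply arbitrary noiseless operations.

Suppose $\tau\le c\gamma^3/(8J^4)$, with $c$ from Theorem S1, and $\lambda\le\gamma\tau/2$. Theorem S1 with $\mu=\gamma\tau/2$ writes each window as $\mathcal D_\lambda$ on all its qubits, followed by a channel $\mathcal R$. Uploading has already applied $\mathcal D_\lambda$ to the fresh copies. The uploading learner applies it deliberately to the other qubits of the window and then runs $\mathcal R$. The two protocols thus implement the same channel, and the uploading theorem realizes it to any accuracy. ∎

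### B. Unknown dynamics

**Definition S3 (Stationary experiment).** Fix constants $J$ and $\gamma$. A *stationary experiment* consists, for each $n$, of a time-independent $(J,\gamma)$-generator $\mathcal L$ on $n$ qubits and a state $\sigma$ with $\|\mathcal L(\sigma)\|_1\le n^{-\omega(1)}$. On inputs of length $n$, its oracle $O$ accepts two kinds of query. It prepares $\sigma$, or it applies $e^{s\mathcal L}$ to $n$ qubits for a classically chosen time $s\le\mathrm{poly}(n)$. The learner is told only $J$ and $\gamma$.

We write $\mathsf{NBQP}_p^O$ for the problems solvable with bounded error in polynomial time on hardware with noise $p$, where oracle calls act on physical qubits.

**Theorem S4.** *There is an absolute constant $c'>0$ such that, for known $p\le c'(\gamma/J)^4$ and every stationary experiment, $\mathsf{NBQP}_p^O=\mathsf{BQP}^O$. The noisy learner uses no more copies of $\sigma$ than the ideal one.*

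*Proof.* An ideal machine can add noise to itself, which gives one inclusion. For the other, fix an ideal algorithm whose number of queries and total evolution time are at most $m=\mathrm{poly}(n)$. Let $\delta$ be an inverse polynomial, chosen below.

*Learning the generator.* For Pauli strings of weight at most two, put $\ell_{PQ}=2^{-n}\mathrm{tr}(P\mathcal L(Q))$. These entries determine $\mathcal L$ as follows.

- Entries with $P$ and $Q$ supported on one qubit give the on-site generator there, including the one-body parts of the $h_e$.
- Let $P_i,Q_i,R_i$ be the three nonidentity Paulis on qubit $i$, in any order, and let $P_j$ be a nonidentity Pauli on $j\ne i$. Then $\ell_{P_iP_j,\,Q_i}$ is $\pm2$ times the coefficient of $R_iP_j$ in the Hamiltonian.

Two generators of the form (1) whose entries agree to within $O(\delta)$ therefore differ by $O(n^2\delta)$ in diamond norm.

To estimate the entries, take $P,Q\ne I$. Prepare $(I\pm Q)/2^n$ as a random product state, evolve it for a time $s$, and measure $P$ qubit by qubit. Hardware noise multiplies $Q$ and $P$ by known constants $a,b=\Omega(1)$. The mean outcome is

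$$
b\big[\pm a\,\mathbf 1_{P=Q}+s(\ell_{PI}\pm a\,\ell_{PQ})\big]+O(s^2n^2J^2).
$$

Take $s$ to be a small multiple of $\delta/(nJ)^2$. Polynomially many repetitions then estimate every entry to within $\delta$, with high probability.

Next find a $(2J,\gamma/2)$-generator $\widehat{\mathcal L}$ that matches the estimates to within $2\delta$. This is a bounded semidefinite feasibility problem of polynomial size. Its feasible set contains a ball of inverse-polynomial radius around the true parameters, so it can be solved in polynomial time. We obtain $\|\widehat{\mathcal L}-\mathcal L\|_\diamond=O(n^2\delta)$.

*Simulating the algorithm.* Estimate the uploading channel $\mathcal N$ to within $\delta$. Let $\widehat{\mathcal R}$ be the channel from case 2 of Theorem S3, for this estimate and for $\widehat{\mathcal L}$. Answer each state query by uploading a copy of $\sigma$ and applying $\widehat{\mathcal R}$. By Eq. (S8), the error per copy is at most

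$$
\tau\|\widehat{\mathcal L}(\sigma)\|_1+n\delta\le n^{-\omega(1)}+O(n^2\delta).
$$

Answer each evolution query by simulating $e^{s\widehat{\mathcal L}}$ on encoded qubits, using Theorem S1 on successive time steps. The error is $O(sn^2\delta)$.

Choosing $\delta$ to be a small multiple of $1/(mn^2)$ makes the total error a small constant. The uploading theorem runs the resulting polynomial-size circuit on noisy hardware. ∎

### C. Many-body terms

When each term of the generator carries its own noise, a simpler argument applies.

**Theorem S5.** *Let $\mathcal L=\sum_a\mathcal L_a$ be time-independent, where each term acts on a set $a$ of at most $k$ qubits and these sets cover all qubits. Suppose that $\|\mathcal L_a\|_\diamond\le J$ and that $\mathcal L_a-\gamma(\mathcal D_1^{\otimes a}-\mathrm{id})$ is a Lindbladian, with $0<\gamma\le J$. There is $c_k>0$, depending only on $k$, with the following property. If $\tau\le\gamma/J^2$ and $\|\mathcal N-\mathrm{id}\|_\diamond\le c_k\gamma\tau$, then $e^{\tau\mathcal L}=\mathcal R\circ\mathcal N^{\otimes n}$ for a random circuit $\mathcal R$ of local channels. In particular, Eq. (S8) holds.*

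*Proof.* All constants below depend only on $k$. For $r\ge J$, the Duhamel formula of Lemma S1 shows that $e^{\mathcal L_a/r}$ is a completely positive map plus $(\gamma/r)\mathcal D_1^{\otimes a}+O(J^2/r^2)$. The same holds for $\mathrm{id}+\mathcal L_a/r$. If $r$ is a large multiple of $J^2/\gamma$, this map therefore has $\chi\succeq\Omega(\gamma/r)\mathbb 1$.

Assign each qubit to one term that contains it. From that term, subtract single-qubit depolarizing noise at a rate $\gamma'$ that is a small multiple of $\gamma$. We get

$$
\mathcal L=\sum_ar(\mathcal T_a-\mathrm{id})+\gamma'\sum_i(\mathcal D_1^{(i)}-\mathrm{id}),
$$

where each $\mathcal T_a$ is a channel with $\chi(\mathcal T_a)\succeq\Omega(\gamma^2/J^2)\mathbb 1$. Thus $e^{\tau\mathcal L}$ is an average of circuits in which the gates $\mathcal T_a$ occur at Poisson times and the wires depolarize in between.

Fix one such circuit and precompose it with $(\mathcal N^{-1})^{\otimes n}$. On a wire that meets a gate, move $\mathcal N^{-1}$ through the initial depolarizing channel by conjugation, and merge it into the first gate. Each gate's $\chi$-matrix changes by $O(\|\mathcal N-\mathrm{id}\|_\diamond)$. Since $\gamma\tau\le\gamma^2/J^2$, the gate remains a channel.

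A wire that meets no gate carries $\mathcal D_{1-e^{-\gamma'\tau}}\circ\mathcal N^{-1}$, which is also a channel for small $c_k$. Averaging the modified circuits gives $\mathcal R$. ∎
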